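# Byzantine workers can recruit regular ones: a sharp penalty threshold for robust model aggregation in the non-convex and non-IID regime

Claude

*Autonomous unpublished manuscript*

**Keywords:** Byzantine-robustness; model aggregation; communication compression; non-convex; non-IID

## Abstract

In robust stochastic model aggregation (RSA) and its compressed version C-RSA, each worker keeps a local model and influences the master node only through bounded votes. We ask whether Byzantine workers can get around this bound by making regular workers vote for them. With non-convex local costs, they can. Consider $R$ regular workers, $B$ Byzantine workers and gradient dissimilarity $\zeta$. We construct a problem whose global cost is an isotropic quadratic on the region visited, and start all models at its minimizer. One Byzantine worker, active in a vanishing fraction of the iterations, leaves behind an error of order $\zeta\sqrt R$ whenever the effective penalty is below a constant times $\zeta\sqrt R$. We then show that $\zeta\sqrt R$ is the asymptotically sharp penalty threshold above which C-RSA controls the error on the original, unpenalized problem. In fixed dimension $d$ and for $B=o(R)$, the best worst-case error over all penalties is $(1+o(1))\sqrt d\,\zeta B/\sqrt R$.

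## 1. Introduction

In federated learning, a master node trains a model with workers whose data are not identically distributed (non-IID). Some workers may be Byzantine and send arbitrary messages. Defenses fall into two families, according to whether they aggregate gradients or models.

Gradient aggregation is well understood for smooth non-convex costs. Suppose that $B$ of $K$ workers are Byzantine and that the regular gradients have mean-square dissimilarity at most $\zeta^2$. A gradient error of order $\zeta\sqrt{B/K}$ is unavoidable [4]. It is attained when $B/K$ is bounded away from $1/2$ [5], and it can be attained with sparsified messages [6] or with near-optimal oracle complexity [7].

Model aggregation lets each worker run its own model, tied to the master's by a norm penalty. For strongly convex costs, RSA [2] converges near the true minimizer once the penalty exceeds the local gradients *at that minimizer*. The same quantity governs the recent penalty method of [10]. Exactness of $\ell_1$ consensus penalties without attackers is studied in [8,9].

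For non-convex costs, He, Zhu and Ling [1] analyze RSA and its compressed version C-RSA, and Zhu and Ling [3] analyze a private version. Both analyses bound the stationarity of the *penalized* cost, with a squared error proportional to $B^2$. As noted in [1], a weak penalty may fail to enforce consensus. These results do not say how large the penalty must be, or what is achieved on the original problem.

The robustness of model aggregation rests on counting: $B$ attackers have only $B$ votes. However, a regular worker whose model is stuck far from the master's also casts a full-strength vote in every iteration. We therefore ask: *can the Byzantine workers put regular workers into this state, and what does it cost to prevent it?* To our knowledge, this question has not been studied.

The paper makes three contributions.

1. We prove that above an explicit penalty threshold the regular workers stay together under every attack, and C-RSA converges to a neighborhood of stationarity for the original weakly convex problem.
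2. We show that the threshold is asymptotically sharp, and determine the best error that tuning can achieve. In fixed dimension, C-RSA can guarantee error $O(\zeta)$ against only $\Theta(\sqrt K)$ Byzantine workers, whereas gradient aggregation does so against $\Theta(K)$.
3. We show that, within a constant factor of the threshold, one temporary attacker can trap *all* regular workers, even if training starts at the optimum.

Our tools are the Moreau envelope argument of Davis and Drusvyatskiy [11], applied to the network average as in [12], Hajek's drift bound [13], and the differential inclusion method [14].

## 2. Problem statement

The system has a master node, indexed by $0$, regular workers $\mathcal R=\{1,\dots,R\}$, and a set $\mathcal B$ of $B$ Byzantine workers. Write $K=R+B$ and $N=R+1$. The goal is to find a stationary point of

$$F(z)=\sum_{k\in\mathcal R}f_k(z)+f_0(z),\qquad z\in\mathbb R^d, \tag{1}$$

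where $f_k$ is the expected cost of worker $k$ and $f_0$ is the regularizer held by the master node. We assume that $F$ is bounded below, and put

$$f=\frac1R\sum_{k\in\mathcal R}f_k,\qquad \varphi=\frac FN .$$

Unmarked norms are Euclidean.

## 3. The algorithm and the attacks

We study C-RSA [1] without modification. All models start at a common point $z^0$, and the method runs for $T$ iterations with step size $\alpha=1/\sqrt T$. At time $t$, a fresh uniformly random set of $l$ coordinates is drawn, and $P^t$ denotes the projection onto them. Regular worker $k$ computes a stochastic gradient $g_k^t$ at $x_k^t$ and casts the vote $\sigma_k^t=P^t\operatorname{sign}(x_k^t-x_0^t)$, with $\operatorname{sign}(0)=0$. The updates are

$$x_k^{t+1}=x_k^t-\alpha\big(g_k^t+\lambda\sigma_k^t\big),\qquad 
x_0^{t+1}=x_0^t-\alpha\Big(\nabla f_0(x_0^t)-\lambda\sum_{k\in\mathcal R\cup\mathcal B}\sigma_k^t\Big). \tag{2}$$

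A Byzantine vote is any vector in $\{-1,0,1\}^d$ supported on the selected coordinates. It may depend on $T$, on the past and on the current random draws. A worker that votes $0$ *abstains*. The case $l=d$ is RSA.

Let $\gamma=l/d$. Two parameters recur below:

$$\Lambda=\gamma\lambda\quad\text{(the effective penalty)},\qquad \beta=\frac{\sqrt d\,B}{R}.$$

For the stacked vector $\mathbf x=[x_0;x_1;\dots;x_R]$, the penalized cost analyzed in [1] is

$$h(\mathbf x)=\sum_{k=0}^Rf_k(x_k)+\Lambda\sum_{k\in\mathcal R}\|x_k-x_0\|_1 .$$

We instead measure the master's model on the original problem, through the *learning error*

$$\mathcal E=\limsup_{T\to\infty}\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\big\|\tfrac1R\nabla F(x_0^t)\big\|^2\Big)^{1/2}. \tag{3}$$

## 4. Theoretical analysis

### 4.1. Assumptions

Let $\mathbb E_t$ denote expectation given everything that precedes iteration $t$.

**Assumption 1** (*Weak convexity*). Each of $f_0,\dots,f_R$ is differentiable and becomes convex after adding $\frac\rho2\|\cdot\|^2$, where $\rho>0$.

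**Assumption 2** (*Bounded gradients*). We have $\|\nabla f_k\|\le M$ everywhere for $0\le k\le R$. For $k\in\mathcal R$, $\mathbb E_tg_k^t=\nabla f_k(x_k^t)$ and $\|g_k^t\|\le M$ almost surely.

**Assumption 3** (*Bounded dissimilarity*). For all $z$, $\frac1R\sum_{k\in\mathcal R}\|\nabla f_k(z)-\nabla f(z)\|^2\le\zeta^2$.

The first two follow [1], except that we bound the stochastic gradients almost surely, where [1] bounds their second moment. The third is the standard assumption of [4,5,7]. Our lower bounds use exact gradients.

Put $\mathbf v^t=(\mathbf x^t-\mathbf x^{t+1})/\alpha$ and $C^2=R(M+\lambda\sqrt l)^2+(M+K\lambda\sqrt l)^2$. Each coordinate is selected with probability $\gamma$, so under every attack

$$\|\mathbf v^t\|\le C,\qquad \mathbb E_t\mathbf v^t=\boldsymbol\xi^t-[u^t;0;\dots;0],\qquad \boldsymbol\xi^t\in\partial h(\mathbf x^t),\qquad\|u^t\|_\infty\le B\Lambda, \tag{4}$$

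where $u^t=\lambda\,\mathbb E_t\sum_{k\in\mathcal B}\sigma_k^t$.

### 4.2. Moreau envelope of the original cost

For $\bar\rho>\rho$, let $\Phi(z)=\min_y\{\varphi(y)+\frac{\bar\rho}2\|y-z\|^2\}$, with minimizer $\hat z$. Then [11]

$$\nabla\Phi(z)=\bar\rho(z-\hat z)=\nabla\varphi(\hat z). \tag{5}$$

We evaluate $\Phi$ at the average $\bar x^t=\frac1N\sum_{k=0}^Rx_k^t$, in whose update the regular votes cancel.

### 4.3. Convergence above the threshold

**Theorem 1** (*Convergence on the original problem*). *Suppose that Assumptions 1 and 2 hold, and that*

$$\eta:=\Big(1-\frac BN\Big)\Lambda-Z>0,\qquad\text{where } Z:=\max_{k\in\mathcal R}\sup_z\|\nabla f_k(z)-\nabla\varphi(z)\|_\infty .$$

*Let $\bar\rho>\rho$ and $\theta=1-\rho/\bar\rho$. Under every attack,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(\bar x^t)\|^2\le\frac{\Delta}{\sqrt T}+\frac{dB^2\Lambda^2}{\theta^2N^2}+M^2\delta_T, \tag{6}$$

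*where*

$$\Delta=\frac2\theta\Big[\varphi(z^0)-\inf\varphi+\bar\rho C^2\Big(\frac1N+\frac{2M}{\eta\sqrt N}\Big)\Big],\qquad \delta_T=T\exp\Big(2-\frac{\eta^2\sqrt T}{8\rho C^2}\Big).$$

*If the gradients are also Lipschitz, then $\mathcal E\le\beta\Lambda$. In that case $\mathcal E=0$ whenever the Byzantine workers abstain after a deterministic number $o(T)$ of iterations.*

The proof is in Appendix B. The non-vanishing term in (6) scales as $\gamma^2\lambda^2$, while that of [1] scales as $\gamma\lambda^2$. Thus, at a fixed effective penalty, compression does not enlarge it.

### 4.4. Sharpness of the threshold

Let $\mathcal P(\zeta,M)$ be the class of problems that have $f_0=0$ and Lipschitz gradients and satisfy Assumptions 1–3. Let $W$ be the supremum of $\mathcal E$ over this class, over initial points and over attacks. Define

$$G=\zeta\sqrt{R-1}.$$

Our examples have the form

$$f_k=q+\psi_k-\frac1{R-1}\sum_{j\ne k}\psi_j, \tag{7}$$

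where $\|\nabla\psi_k\|\le G$, and at each point at most one $\nabla\psi_k$ is nonzero. Then $f=q$, and Assumption 3 holds because $\frac1R\big(G^2+\frac{G^2}{R-1}\big)=\zeta^2$.

**Theorem 2** (*Threshold and best learning error*). *Let $1\le B<R$ and $M\ge2G$, and put $\Lambda_c=(NG+M)/(N-B)$. For every compression ratio $\gamma$:*

*(a) if $\Lambda>\Lambda_c$, then $W=\min\{\beta\Lambda,M\}$;*

*(b) for every $\Lambda>0$, $W\ge\max\big\{G-\Lambda,\ \min\{\beta\Lambda,M\}\big\}$.*

*Consequently,*

$$\frac{\beta G}{1+\beta}\le\inf_{\lambda>0}W\le\beta\Lambda_c. \tag{8}$$

*In particular, let $R\to\infty$ with $\sqrt d\,B=o(R)$ and $M=o(RG)$. Then $\Lambda_c=(1+o(1))G$ and*

$$\inf_{\lambda>0}W=(1+o(1))\,\frac{\sqrt d\,\zeta B}{\sqrt R}. \tag{9}$$

The proof is in Appendix C. In the regime of (9), the worst-case error is at least $\varepsilon G$ at $\Lambda=(1-\varepsilon)G$, and is $o(G)$ at $\Lambda=(1+\varepsilon)G$. The error (9) exceeds that of gradient aggregation by a factor of order $\sqrt{dB}$.

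In every dimension, the left side of (8) is at least $\zeta B\sqrt{R-1}/K$. Error $O(\zeta)$ therefore requires $B=O(\sqrt K)$. This holds already for $d=1$, where there is no compression and all the $\ell_p$ penalties of [2] coincide.

If $M$ is held fixed as $R$ grows, we can apply the theorem with $\zeta$ reduced so that $G=M/2$. The worst-case error is then at least $\beta M/(2+2\beta)$ once $\zeta\sqrt{R-1}\ge M/2$. This bound does not improve with the similarity of the data.

The loss arises because different workers can be atypical at different points. The factor $\sqrt B$ disappears if the supremum over $z$ is taken before the average over workers.

**Corollary 1** (*A stronger dissimilarity bound*). *Consider a problem in $\mathcal P(\zeta,M)$ with $1\le B\le R/5$. Let $\bar\zeta^2=\frac1R\sum_k\sup_z\|\nabla f_k(z)-\nabla f(z)\|^2$ and $\Lambda=3(\bar\zeta\sqrt{R/B}+M/R)$. Then, under every attack,*

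$$\mathcal E\le9\sqrt d\,\big(\bar\zeta\sqrt{B/R}+MB/R^2\big).$$

### 4.5. Recruitment below the threshold

The example behind the bound $G-\Lambda$ blocks the workers on their way to the solution. One might hope that a small penalty is safe once they have arrived. The next theorem rules this out.

**Theorem 3** (*One attacker recruits all regular workers*). *Let $R\ge5$, $1\le B\le R/2$ and $d\ge R+1$. Put $H=G/13$ and suppose that $0<\Lambda<H$. There is a problem in $\mathcal P(\zeta,2G)$, started at $z^0=0$, with the following properties.*

*(a) The global cost $f$ is convex and equals $\frac12\|z\|^2$ for $\|z\|\le4H$. Every $f_k$ equals $f$ near the origin and has an $O(R/B)$-Lipschitz gradient, with an absolute implied constant.*

*(b) If the Byzantine workers always abstain, all models remain at the minimizer $0$.*

*(c) There is an attack whose votes do not depend on the iterates, and which abstains after the first $O(\sqrt T)$ iterations, such that*

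$$\mathcal E\ge H=\frac{\zeta\sqrt{R-1}}{13}.$$

The proof is in Appendix D. The attacker leads the group a short distance along coordinate $k$, to a place where only worker $k$ slides away. It then cancels that worker's vote, lets the group return, and repeats with the next worker. Each displaced worker is also pulled along one common further coordinate, and together they carry the master node there. The attacker never votes on that coordinate.

All local gradients vanish at the solution in this example, so the exactness condition of [2] holds for every positive penalty. With $B=1$ and $d=R+1$, the direct effect $\beta\Lambda$ of the attacker is $O(\zeta)$, yet the error that outlasts the attack is of order $\zeta\sqrt R$.

The final state is a strict local minimizer of $h$, where the stationarity measure of [1] is zero. Theorem 3 is therefore consistent with [1], and shows that this measure does not certify the quality of the learned model.

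## 5. Conclusion

With non-convex local costs, bounding each worker's vote does not bound an attacker's influence, because regular workers can be recruited. Protection in the worst case requires an effective penalty of about $\zeta\sqrt R$. That penalty also strengthens the attackers, which yields the error (9).

Our examples are worst-case constructions, and we do not claim that they arise in neural network training. The constant $13$ is not optimized, and the smallest dimension that permits recruitment remains open.

## Appendix A. Two lemmas

The first lemma is a form of Hajek's bound [13].

**Lemma 1.** *Let $D_t$ be an adapted real process with $D_0\le a_1<a_2$ and $|D_{t+1}-D_t|\le\alpha C$. Suppose that $\mathbb E_tD_{t+1}\le D_t-\alpha\nu$ whenever $a_1<D_t\le a_2$, where $0<\nu\le C$. Then*

$$\Pr\big(\max_{t\le T}D_t>a_2\big)\le T\exp\big(1-\nu(a_2-a_1)/(\alpha C^2)\big).$$

**Proof.** Let $c=\nu/(\alpha C^2)$, so that $c\alpha C\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E_te^{cD_{t+1}}\le e^{cD_t}$ whenever $D_t\in(a_1,a_2]$.

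If $D$ exceeds $a_2$ by time $T$, then for some $1\le n\le T$ we have $D_{n-1}\le a_1$, and the first value outside $(a_1,a_2]$ from time $n$ on exceeds $a_2$. Fix $n$. On $\{D_{n-1}\le a_1\}$, the process $e^{cD_t}$, started at $n$ and stopped at that exit, is a nonnegative supermartingale with initial value at most $e^{ca_1+1}$. It exceeds $e^{ca_2}$ with probability at most $e^{1-c(a_2-a_1)}$. Sum over $n$. ∎

The second lemma turns a continuous-time trajectory into an attack. Let $\operatorname{Sign}$ be the coordinate-wise set-valued sign, with $\operatorname{Sign}(0)=[-1,1]$. Consider

$$\dot x_k=-\nabla f_k(x_k)-\Lambda\sigma_k,\qquad \dot x_0=\Lambda\sum_{k\in\mathcal R}\sigma_k+u,\qquad\sigma_k\in\operatorname{Sign}(x_k-x_0). \tag{A.1}$$

**Lemma 2.** *Take a problem in $\mathcal P(\zeta,M)$ with exact gradients. Let $u(s)\in[-B\Lambda,B\Lambda]^d$ be piecewise continuous and eventually equal to a constant $u_\infty$. Suppose that an absolutely continuous solution of (A.1) with $\mathbf x(0)=\mathbf x^0$ converges to $\mathbf x^*$. Suppose also that $h^\circ(\mathbf x)=h(\mathbf x)-\langle u_\infty,x_0\rangle$ is convex on an open ball around $\mathbf x^*$, with $\mathbf x^*$ its only minimizer there.*

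*Then some attack whose votes do not depend on the iterates achieves $\mathcal E=\|\nabla f(x_0^*)\|$. If $u_\infty=0$, this attack abstains after $O(\sqrt T)$ iterations.*

**Proof.** Let $u^t$ be the average of $u$ over $I_t=[\alpha t,\alpha(t+1)]$. On a selected coordinate $i$, each Byzantine worker votes $\operatorname{sign}(u_i^t)$ with probability $|u^t_i|/(B\Lambda)$, and $0$ otherwise. Then (4) holds with this $u^t$.

Write $\dot{\mathbf x}=-\boldsymbol\xi(s)+[u;0;\dots;0]$ with $\boldsymbol\xi(s)\in\partial h(\mathbf x(s))$. Both $\dot{\mathbf x}$ and all subgradients of $h$ have norm at most $C$. The error $\mathbf e^t=\mathbf x^t-\mathbf x(\alpha t)$ has increments of norm at most $2\alpha C$, with conditional mean $-\int_{I_t}(\boldsymbol\xi^t-\boldsymbol\xi(s))\,ds$. For $s\in I_t$, weak convexity of $h$ gives

$$\langle\mathbf e^t,\boldsymbol\xi^t-\boldsymbol\xi(s)\rangle\ge-\rho(\|\mathbf e^t\|+\alpha C)^2-2\alpha C^2 .$$

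Hence $\mathbb E\|\mathbf e^{t+1}\|^2\le(1+4\rho\alpha)\mathbb E\|\mathbf e^t\|^2+O(\alpha^2)$. It follows that $\mathbb E\|\mathbf e^t\|^2=O(\alpha)$ for bounded $\alpha t$.

Fix a small $\varepsilon>0$. Choose $S$ such that $u(s)=u_\infty$ and $\|\mathbf x(s)-\mathbf x^*\|\le\varepsilon/2$ for $s\ge S$. Put $t_0=\lceil S/\alpha\rceil$ and $D_t=\|\mathbf x^t-\mathbf x^*\|$. Then $D_{t_0}\le\varepsilon$ with probability tending to one.

By compactness, $h^\circ(\mathbf x)-h^\circ(\mathbf x^*)\ge c>0$ when $\varepsilon\le\|\mathbf x-\mathbf x^*\|\le2\varepsilon$. For $t\ge t_0$ and $D_t$ in this range, convexity gives

$$\mathbb E_tD_{t+1}^2\le D_t^2-2\alpha c+\alpha^2C^2.$$

Combining this with

$$D_{t+1}-D_t\le(D_{t+1}^2-D_t^2)/(2D_t) \tag{A.2}$$

shows that the drift of $D_t$ is at most $-\alpha c/(4\varepsilon)$ for small $\alpha$. By Lemma 1, $D_t\le2\varepsilon$ for all $t_0\le t\le T$ with probability tending to one. Since $t_0=O(\sqrt T)$, $\nabla f$ is bounded and continuous, and $\varepsilon$ is arbitrary, the claim follows. ∎

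## Appendix B. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** We use Assumption 1 in the form

$$\langle\nabla f_k(y)-\nabla f_k(z),y-z\rangle\ge-\rho\|y-z\|^2. \tag{B.1}$$

*Step 1: the regular workers stay together.* Let

$$D_t^2=\sum_{k=0}^R\|x_k^t-\bar x^t\|^2,\qquad E_t=\sum_{k\in\mathcal R}\|x_k^t-x_0^t\|_1.$$

Then $D_0=0$, $D_t\le E_t$, $|D_{t+1}-D_t|\le\alpha C$ and $\|x_0^t-\bar x^t\|_1\le E_t/N$. We omit the time index where it is clear.

The vectors $x_k-\bar x$ sum to zero over $0\le k\le R$, and so do the vectors $\nabla f_k(\bar x)-\nabla\varphi(\bar x)$. Therefore

$$\sum_{k=0}^R\langle\nabla f_k(\bar x),x_k-\bar x\rangle=\sum_{k\in\mathcal R}\langle\nabla f_k(\bar x)-\nabla\varphi(\bar x),x_k-x_0\rangle\ge-ZE_t .$$

By (4) and (B.1),

$$\sum_{k=0}^R\langle\mathbb E_tv_k^t,x_k-\bar x\rangle\ge-ZE_t-\rho D_t^2+\Lambda E_t-\frac{B\Lambda}NE_t\ge\eta D_t-\rho D_t^2 .$$

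Whenever $D_t\le\eta/(4\rho)$, it follows that

$$\mathbb E_tD_{t+1}^2\le D_t^2-\tfrac32\alpha\eta D_t+\alpha^2C^2. \tag{B.2}$$

Let $\tau$ be the first time at which $D_t>\eta/(4\rho)$. By (A.2) and (B.2), Lemma 1 applies with $a_1=2\alpha C^2/\eta$, $a_2=\eta/(4\rho)$ and $\nu=\eta/2$. This gives the first bound below, which is trivial if $a_1\ge a_2$. Summing (B.2) up to $\tau\wedge T$ gives the second:

$$\Pr(\tau\le T)\le\delta_T,\qquad\frac1T\,\mathbb E\sum_{t<\tau\wedge T}D_t\le\frac{\alpha C^2}\eta. \tag{B.3}$$

*Step 2: descent of the average.* Let $\hat x$ be the proximal point of $\bar x$, and put $\Gamma_t=\|\nabla\Phi(\bar x^t)\|\le M$. The increment of $\bar x$ has squared norm at most $\alpha^2C^2/N$. Using $\hat x$ as a test point in the definition of $\Phi$,

$$\mathbb E_t\Phi(\bar x^{t+1})\le\Phi(\bar x)+\frac{\alpha\bar\rho}N\Big\langle\hat x-\bar x,\sum_{k=0}^R\nabla f_k(x_k)-u^t\Big\rangle+\frac{\alpha^2\bar\rho C^2}{2N}.$$

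Split $\hat x-\bar x=(\hat x-x_k)+(x_k-\bar x)$. By (B.1),

$$\langle\hat x-\bar x,\nabla f_k(x_k)-\nabla f_k(\hat x)\rangle\le\rho\|\hat x-x_k\|^2+2M\|x_k-\bar x\|.$$

Sum over $k$, and use (5) and $\sum_k\|\hat x-x_k\|^2=N\|\hat x-\bar x\|^2+D_t^2$. For $t<\tau$ we obtain

$$\mathbb E_t\Phi(\bar x^{t+1})\le\Phi(\bar x^t)-\alpha\Big(\theta\Gamma_t^2-\frac{\|u^t\|}N\Gamma_t\Big)+\alpha\bar\rho\Big(\frac\eta{4N}+\frac{2M}{\sqrt N}\Big)D_t+\frac{\alpha^2\bar\rho C^2}{2N}.$$

The first parenthesis is at least $\theta\Gamma_t^2/2-\|u^t\|^2/(2\theta N^2)$, and $\|u^t\|^2\le dB^2\Lambda^2$. Sum over $t<\tau\wedge T$ and apply (B.3), noting that $\inf\varphi\le\Phi\le\varphi$. The times $t\ge\tau$ add at most $M^2\delta_T$ to the average. This proves (6). If $u^t=0$ after $o(T)$ iterations, the middle term of (6) is replaced by $o(1)$.

*Step 3: Lipschitz gradients.* If $\nabla\varphi$ is $L$-Lipschitz, then (5) gives

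$$\|\nabla\varphi(x_0^t)\|\le\Gamma_t+LD_t+LM/\bar\rho.$$

Before $\tau$, the process $D_t$ is bounded, so its mean-square time average vanishes by (B.3). From $\tau$ on, use $\|\nabla\varphi\|\le M$. Thus

$$\frac RN\,\mathcal E\le\frac{\sqrt d\,B\Lambda}{\theta N}+\frac{LM}{\bar\rho},$$

and the first term is absent for an attack that stops. Let $\bar\rho\to\infty$. ∎

**Proof of Corollary 1.** Regard as Byzantine the $B$ regular workers with the largest values of $\sup_z\|\nabla f_k-\nabla f\|$. Each of the other $n=R-B\ge4R/5$ workers has supremum at most $\bar\zeta\sqrt{R/B}$. By the Cauchy–Schwarz inequality, their mean cost $\tilde f$ satisfies

$$\|\nabla\tilde f-\nabla f\|\le\frac{\bar\zeta\sqrt{RB}}n\le\tfrac54\bar\zeta\sqrt{B/R}\le\tfrac14\bar\zeta\sqrt{R/B}.$$

For this smaller system, $Z\le\frac54(\bar\zeta\sqrt{R/B}+M/R)<\Lambda/2$ and $2B/(n+1)<1/2$. Theorem 1 applies, and gives

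$$\mathcal E\le2\sqrt d\,B\Lambda/n+\tfrac54\bar\zeta\sqrt{B/R}.$$

Substituting $\Lambda$ proves the claim. ∎

## Appendix C. Proof of Theorem 2

For $c>0$, let $q_c(z)=\frac12\|z\|^2$ if $\|z\|\le c$, and $q_c(z)=c\|z\|-c^2/2$ otherwise. This function is convex, and its gradient is $1$-Lipschitz with norm at most $c$.

*Upper bound.* The deviations $e_k=\nabla f_k-\nabla f$ sum to zero. Hence

$$\|e_k\|^2\le(R-1)\sum_{j\ne k}\|e_j\|^2\le(R-1)(R\zeta^2-\|e_k\|^2),$$

which gives $\|e_k\|\le G$. Since $\nabla f-\nabla\varphi=\nabla f/N$, we have $Z\le G+M/N$. Thus $\Lambda>\Lambda_c$ implies $\eta>0$, and Theorem 1 gives $W\le\beta\Lambda$. The bound $W\le M$ is immediate.

*The bound $W\ge\min\{\beta\Lambda,M\}$.* Let every $f_k=q_M$. Let $u=(c,\dots,c)$, where $0<c\le B\Lambda$ and $\|u\|/R<M$. Then

$$h^\circ(\mathbf x)=\sum_{k\in\mathcal R}\big[q_M(x_k)-\langle u/R,x_k\rangle\big]+\sum_{k\in\mathcal R}\big[\Lambda\|x_k-x_0\|_1+\langle u/R,x_k-x_0\rangle\big].$$

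This function is convex. Since $c/R<\Lambda$, its unique minimizer has all models equal to $u/R$. Start there, and apply Lemma 2 to the constant solution. This gives $\mathcal E=\sqrt d\,c/R$. Take the supremum over admissible $c$.

*The bound $W\ge G-\Lambda$.* Fix $0<c<G-\Lambda$. All costs depend only on the first coordinate, so we write scalars. Let $q$ be convex and bounded below, with a Lipschitz derivative satisfying $|q'|\le c$ everywhere and $q'=-c$ on $(-\infty,R+1]$.

Let $\psi_k'$ be a smooth function with values in $[0,G]$, supported in $(k-1,k)$ and equal to $G$ on $J_k=[k-\frac23,k-\frac13]$. Define $f_k$ by (7). Then $|f_k'|\le2G\le M$. Start at $0$, and let the Byzantine workers abstain.

When $x_k^t\in J_k$, we have $\mathbb E_tx_k^{t+1}\le x_k^t-\alpha(G-c-\Lambda)$. By Lemma 1, with probability tending to one, $x_k^t\le k-\frac13$ for all $k\in\mathcal R$ and $t\le T$. On this event the master's model cannot increase while it exceeds $R$. Hence $x_0^t\le R+\alpha\lambda R\le R+1$ for large $T$, and $|f'(x_0^t)|=c$ throughout. Let $c\uparrow G-\Lambda$.

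These three bounds prove (a) and (b). The lower bound in (8) follows by comparing $\Lambda$ with $G/(1+\beta)$, and the upper bound by letting $\Lambda\downarrow\Lambda_c$. Finally, (9) follows from (8). ∎

## Appendix D. Proof of Theorem 3

*Step 1: the costs.* Write $z=(y_1,\dots,y_R,w)$. Any further coordinates enter only through $q$ and remain zero. Let $y_{-k}$ be $y$ with its $k$th entry removed. Put

$$a=\frac{B\Lambda}{4N}<\frac\Lambda8,\qquad\kappa=\frac{\Lambda+4a}a=\frac{4N}B+4,$$

$$r(Y)=\min\{3H,\kappa(Y-a)_+\},\qquad A(Y)=r(Y)-Y-\Lambda .$$

Then $A\le2a$ on $[0,2a]$, $A(2a)=2a$, and $r=3H$ on $[2H,\infty)$. Since $A$ is concave on $[a,\infty)$ and $A(2H)=H-\Lambda>0$, it has a positive minimum $A_{\min}$ on $[2a,2H]$.

Choose three smooth functions, the last two by rescaling fixed profiles:

- $\chi=1$ on $[0,\frac14]$, $\chi=0$ on $[1,\infty)$, and $-\frac75\le\chi'\le0$;
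- $b=0$ on $(-\infty,H]$, $b=1$ on $[2H,\infty)$, and $0\le b'\le\frac3{2H}$;
- $\omega(w)=Hw$ on $[0,\frac32H]$, $0\le\omega'\le H$, and $|\omega|\le2H^2$.

Let $m_k=y_k\,\chi(\|y_{-k}\|/y_k)$ for $y_k>0$, and $m_k=0$ otherwise. Define $f_k$ by (7), with $q=q_{4H}$ and

$$\psi_k(z)=-\int_0^{m_k}r(Y)\,dY-b(m_k)\,\omega(w).$$

If $\nabla\psi_k\ne0$, then $y_k>a$ and $y_k>\|y_{-k}\|$. This can hold for at most one $k$.

For $p\in[0,1]$ we have $\chi(p)\le\frac75(1-p)$, and so $0\le\chi(p)-p\chi'(p)\le\frac75$. Hence $\|\nabla m_k\|\le\frac75\sqrt2<2$. Since $|r+b'\omega|\le6H$,

$$\|\nabla\psi_k\|\le\sqrt{(12H)^2+H^2}\le G,\qquad\|\nabla f_k\|\le4H+G\le2G .$$

For $y_k>0$ we also have $\|\nabla^2m_k\|=O(1/y_k)$ and $|r(m_k)+b'(m_k)\omega|\le(\kappa+3)y_k$. Thus $\nabla\psi_k$ is $O(\kappa)$-Lipschitz. This proves membership in $\mathcal P(\zeta,2G)$ and part (a). Part (b) holds because all gradients and votes vanish at the origin.

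*Step 2: a trajectory.* We construct a solution of (A.1) of the following form. In coordinate $y_k$, worker $k$ has value $X_k$, while the master node and all other regular workers share the value $Y_k$.

There are $R$ stages and a final phase. Before stage $k$, we set $X_k=Y_k=u_k=0$. The attack is always zero in coordinate $w$. We will maintain three conditions:

1. During stage $k$, $0\le Y_k\le2a$, and $0\le Y_j\le a/(4\sqrt R)$ for $j\ne k$.
2. After stage $j$, $2H\le X_j\le3H$, and the other $y$-coordinates of worker $j$ have joint norm less than $H/2$.
3. At all times, $0\le X_j\le3H$ and all $w$-coordinates lie in $[0,H]$.

Under these conditions, every model has norm less than $4H$, so $q$ is quadratic there. A worker $j$ whose stage is over has $m_j=X_j$ and is unaffected by all $\psi_i$ with $i\ne j$. During stage $k$, the workers $j\ge k$ can be affected only by $\psi_k$. Where they are affected, their cutoff ratio is at most $1/4$, so $m_k$ and its gradient agree with those of $y_k$.

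Consequently, in coordinate $y_k$ the force $-\nabla f_j$ equals

$$r(X_k)-X_k+b'(X_k)\omega(w_k)\quad(j=k),\qquad-Y_k-c_jr(Y_k)\quad(j\ne k).$$

Here $c_j=1/(R-1)$ if stage $j$ has not begun, and $c_j=0$ otherwise. Put $c=\sum_{j\ne k}c_j\in[0,1]$. In the next three paragraphs, $\sigma_j$ denotes the $y_k$-entry of the vote of worker $j$.

*First part of stage $k$.* Move $X_k=Y_k$ from $0$ to $2a$ at speed $2a$. Equations (A.1) hold in this coordinate with

$$\Lambda\sigma_k=r(Y_k)-Y_k-2a,\qquad\Lambda\sigma_j=-2a-Y_k-c_jr(Y_k),$$

$$u_k=2aN+RY_k-(1-c)r(Y_k).$$

Since $0\le r(Y_k)\le\Lambda+Y_k+2a$, these values are admissible:

$$-4a\le\Lambda\sigma_k\le\Lambda,\qquad|\Lambda\sigma_j|\le4a+\frac{\Lambda+4a}{R-1}<\Lambda,\qquad-\Lambda\le u_k\le4aN=B\Lambda .$$

*Second part of stage $k$.* Set $u_k=-\Lambda$ and $\sigma_k=1$, and keep these values until the final phase. Let

$$\dot X_k=A(X_k)+b'(X_k)\omega(w_k),\qquad R\dot Y_k=-(R-1)Y_k-c\,r(Y_k). \tag{D.1}$$

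The remaining equations hold with $\Lambda\sigma_j=-\dot Y_k-(Y_k+c_jr(Y_k))$. This is the difference of two numbers in $[0,\,Y_k+r(Y_k)/(R-1)]\subset[0,\Lambda]$, so it is admissible.

The value $Y_k$ decreases to zero. As long as $w_k\in[0,H]$, the value $X_k$ increases and reaches $2H$ within time $2H/A_{\min}$. It then obeys $\dot X_k=3H-\Lambda-X_k$. Thus $X_k\ge Y_k$, and $\sigma_k=1$ is admissible. End the stage when time $2H/A_{\min}$ has elapsed in this part and $Y_k\le a/(4\sqrt R)$.

*Final phase.* Set $u=0$. Keep the equation for $X_k$, and let $R\dot Y_k=\Lambda-(R-1)Y_k$ for every $k$. This solves (A.1) with $\sigma_k=1$ and $\Lambda\sigma_j=-(\Lambda+Y_k)/R$, which are admissible. Each $Y_k$ converges monotonically to $\Lambda/(R-1)$.

*Step 3: the common coordinate.* The stage times and the paths $Y_k$ do not depend on $w$. It remains to solve the equations for $X_k$ in (D.1) jointly with

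$$\dot w_j=-w_j+b(X_j)\omega'(w_j)-\Lambda\varsigma_j,\qquad\dot w_0=\Lambda\sum_{j\in\mathcal R}\varsigma_j,\qquad\varsigma_j\in\operatorname{Sign}(w_j-w_0).$$

Between the finitely many switching times, the right side is upper semicontinuous, has nonempty compact convex values, and grows at most linearly. Such a differential inclusion has a global solution from every initial point [15].

Let $\pi(w)$ be $w$ minus its projection onto $[0,H]$. Since $\pi$ is nondecreasing and $0\le b\omega'\le H$,

$$\frac d{ds}\,\frac12\sum_{j=0}^R\pi(w_j)^2=\sum_{j\in\mathcal R}\pi(w_j)\big(b(X_j)\omega'(w_j)-w_j\big)-\Lambda\sum_{j\in\mathcal R}\varsigma_j\big(\pi(w_j)-\pi(w_0)\big)\le0 .$$

So all $w_j$ remain in $[0,H]$, and the $X_k$ behave as described in Step 2. This gives conditions 1 and 3 and the first half of condition 2. The norm in condition 2 is at most $2a+a/4$ during the stages, and at most $\max\{a/4,\Lambda/\sqrt{R-1}\}$ afterwards. Both are less than $H/2$. The forces used in Step 2 are therefore the true ones, and we have a solution of (A.1).

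In the final phase $b(X_j)\omega'(w_j)=H$ for all $j\in\mathcal R$, and $|w_j-w_0|\le H$. Hence

$$\frac d{ds}\,\frac12\sum_{j=0}^R(w_j-H)^2\le-\sum_{j\in\mathcal R}(w_j-H)^2-\frac\Lambda H\sum_{j\in\mathcal R}(w_j-w_0)^2 .$$

The right side is a negative definite quadratic form in $(w_j-H)_{j=0}^R$. Thus every $w_j$, including $w_0$, tends to $H$.

*Step 4: the limit is a trap.* The solution converges to the point $\mathbf x^*$ given by

$$X_k=3H-\Lambda,\qquad Y_k=\frac\Lambda{R-1},\qquad w_0=\dots=w_R=H .$$

Near $x_k^*$ we have $f_k(z)=\frac12\|z\|^2-3Hy_k-Hw+\text{const}$. Hence $h$ is convex on a ball around $\mathbf x^*$.

In coordinate $y_k$, take $\sigma_k=1$ and $\sigma_j=-1/(R-1)$ for $j\ne k$. Take zero votes in the remaining coordinates. These choices show that $0\in\partial h(\mathbf x^*)$, so $\mathbf x^*$ minimizes $h$ on the ball.

This minimizer is unique. Strict convexity in $(x_1,\dots,x_R)$ determines the workers' models. The master's model must then be their coordinate-wise median, which is unique because at least $R-1$ workers agree in each coordinate.

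Lemma 2 with $u_\infty=0$ now gives an attack that abstains after $O(\sqrt T)$ iterations and achieves $\mathcal E=\|\nabla f(x_0^*)\|=\|x_0^*\|\ge H$. ∎

## References

[1] X. He, H. Zhu, Q. Ling, C-RSA: Byzantine-robust and communication-efficient distributed learning in the non-convex and non-IID regime, Signal Process. 213 (2023) 109222.

[2] L. Li, W. Xu, T. Chen, G.B. Giannakis, Q. Ling, RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets, in: Proceedings of AAAI, 2019.

[3] H. Zhu, Q. Ling, Bridging differential privacy and Byzantine-robustness via model aggregation, in: Proceedings of IJCAI, 2022.

[4] S.P. Karimireddy, L. He, M. Jaggi, Byzantine-robust learning on heterogeneous datasets via bucketing, in: Proceedings of ICLR, 2022.

[5] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan, Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity, in: Proceedings of AISTATS, 2023.

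[6] D. Gupta, A. Honsell, C. Xu, N. Gupta, G. Neglia, Reconciling communication compression and Byzantine-robustness in distributed learning, in: Proceedings of AISTATS, 2026.

[7] Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling, Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity, 2025, arXiv:2503.16337.

[8] J. Zhang, K. You, T. Başar, Distributed discrete-time optimization in multi-agent networks using only sign of relative state, 2017, arXiv:1709.08360.

[9] H. Wang, Exact decentralized optimization via explicit $\ell_1$ consensus penalties, 2025, arXiv:2512.00268.

[10] Y. Dong, Projected penalty-gradient tracking for communication-efficient Byzantine-resilient federated learning, 2026, arXiv:2611.22929.

[11] D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, SIAM J. Optim. 29 (1) (2019) 207–239.

[12] S. Chen, A. Garcia, S. Shahrampour, On distributed non-convex optimization: Projected subgradient method for weakly convex problems in networks, 2020, arXiv:2004.13233.

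[13] B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, Adv. Appl. Probab. 14 (3) (1982) 502–525.

[14] M. Benaïm, J. Hofbauer, S. Sorin, Stochastic approximations and differential inclusions, SIAM J. Control Optim. 44 (1) (2005) 328–348.

[15] J.-P. Aubin, A. Cellina, Differential Inclusions, Springer, 1984.
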